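# Space Complexity of Recursive Sampling in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recursive sampling algorithms solve a Markov decision process (MDP) of horizon $H$ with a number of simulator calls that is independent of the state space. They do so by keeping one state in memory for each stage. We determine, including the leading constant, how many stored states are really needed. For a fixed action set $A$ and accuracy $\epsilon$, the answer is $(1+o(1))H\ln|A|/\ln T$, where $T=H/\ln(1/\epsilon)\to\infty$. We prove: 1) that an explicit algorithm attains this recursion depth on every MDP, with $|A|^{O(H)}$ calls and no action-gap assumption, and 2) a matching lower bound for all algorithms, counted in bits of memory. With a constant fraction less memory, the number of calls must grow as a power of the size of the state space.**

***Index Terms*—Learning automata, Markov decision process (MDP), rollout, sampling, space complexity.**

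## I. Introduction

Let a system evolve as $x_{t+1}=f(x_t,a_t,w_t)$, $t=0,\ldots,H-1$, on an arbitrary measurable state space $X$. Actions come from a finite set $A$ with $|A|\ge2$, the $w_t$ are independent and uniform on $[0,1]$, and each transition pays $R(x_t,a_t,w_t)\in[0,1]$. The maps $f$ and $R$ are only assumed measurable. The optimal values satisfy $V_H^*=0$ and (see [15])

$$V_t^*(x)=\max_{a\in A}E_w\big[R(x,a,w)+V_{t+1}^*(f(x,a,w))\big].\tag{1}$$

A *planner* has access to the MDP through a simulator. A call with input $(x,a)$ returns $f(x,a,w)$ and $R(x,a,w)$ for a fresh $w$, which the planner neither sees nor chooses. The planner is *$\epsilon$-accurate* if, on every MDP, it estimates $V_0^*(x_0)$ within $\epsilon$ with probability at least $2/3$.

Chang, Fu, Hu, and Marcus [4] observed that learning automata methods for MDPs require a number of automata that grows with $X$. Their recursive automata sampling algorithm (RASA) avoids this by creating automata only at sampled states. The space bound stated in [4] is exponential in $H$. Run depth first, however, RASA has just $H$ automata alive at a time, each holding one state. When a state is a snapshot of a large simulation, these copies dominate the memory. Are they all necessary?

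This note answers the question. Put

$$T=\frac{H}{\ln(1/\epsilon)},\qquad k^*=\frac{H\ln|A|}{\ln T}.\tag{2}$$

We give a planner, the nested automata rollout algorithm (NARA), that stores $(1+o(1))k^*$ states. Thus the $H$ nested expectations in (1) can always be approximated with $o(H)$ levels of nesting. Conversely, when states are $d$-bit strings with $d$ large, every planner making $2^{o(d)}$ calls needs $(1-o(1))k^*d$ bits. This holds even if it compresses or combines states, or calls the simulator at states it has never visited.

Sparse sampling [13], adaptive multistage sampling [3], TrailBlazer [10], and multilevel estimators of nested expectations [16] share the one-level-per-stage recursion of RASA. Their analyses concern the number of calls, which must be exponential in the horizon [13]. We know of no earlier planner for general MDPs with $o(H)$ stored states and a state-space-free number of calls, nor of a comparable memory lower bound.

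Nested rollout [2], [18] spends one level of recursion on each step of policy iteration. For discounted problems, Johnson *et al.* [12] show that policy iteration and policy mirror descent contract no faster than the discount factor in the worst case. In other words, they gain one stage per iteration. Chen *et al.* [5] iterate an information relaxation operator on one-sided solutions of the Bellman equation and prove convergence in $H+1$ iterations. Chen and Goldberg [6] obtain error $1/(k+1)$ from $k$ levels of nesting for optimal stopping. Our lower bound rules out such a horizon-free guarantee for general MDPs.

Several of our ingredients have precedents. NARA improves a one-sided bound, as in [5] and [6]. It uses the exponential transformation of linearly solvable control [17] and a probability update related to [7]. The hard example is in the spirit of the round hierarchy for interactive proofs [1] and the rank hierarchy for stochastic processes [11]. Lemma 4.2 is the classical tree-pebbling argument [14], and the conversion of pebbles into bits follows an idea of [8]. (The memory needed to *execute* a policy, studied in [9], is a different quantity.)

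Section II describes NARA and Section III analyzes it. Section IV gives the lower bound and the main theorem, and Section V discusses their scope. Proofs are in the appendices.

## II. Algorithm

NARA has two inputs, a depth $k$ and a number $\lambda\in(0,e^{-20}]$. The remaining parameters are

$$\gamma=1-\lambda,\qquad \ell=\ln(1/\lambda),\qquad \alpha=1/\ell,\qquad D=\frac{\ln|A|+\alpha}{\lambda},$$

$$b=\ell-3\ln\ell-7,\qquad \kappa=1+\frac bD,\qquad \tau_{j,t}=\ell\,\kappa^{-j}\gamma^{\,t-H},\qquad n=\lceil|A|^2\lambda^{-11}\rceil .$$

Note that $b>0$, $1<\kappa\le2$, and $\tau_{j,t+1}=\gamma\tau_{j,t}$. For a function $g(t,x)$, we write $g'=g(t+1,f(x,a,w))$. The symbol $E_a$ denotes expectation over $w$ with $(t,x,a)$ fixed, $r=E_a[R]$, and $I\{\cdot\}$ is the indicator function.

Level $j\ge1$ of the algorithm is a randomized procedure $\mathrm{Run}_j(t,x)$ that follows a single trajectory. Let $W_j(t,x)$ be its expected output. From $W_1,\ldots,W_j$ we define the quantities that level $j+1$ will estimate. Starting from $u_0=D\,I\{t<H\}$ and $Y_0=1$, let

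$$u_j=\kappa u_{j-1}+\ln W_j+I\{t<H\},\qquad Y_j=W_jY_{j-1}^{\alpha}.\tag{3}$$

For $t<H$ and $a\in A$, let

$$\bar Y_j=E_aY_j',\qquad Z_j=\frac{Y_j'}{\bar Y_j},\qquad \psi_j=\frac r{\tau_{j,t}}+\gamma E_au_j'-u_j,\qquad p_j=\exp\big(\psi_j-\gamma E_a\ln Z_j\big).\tag{4}$$

We will show that $\tau_{j,t}u_j$ is an upper bound on $V_t^*$ and that $\sum_ap_j\le1$. The $p_j$ serve as the action probabilities of an automaton, which *quits* with the leftover probability.

With $c_j=\kappa^jD+\sum_{i=0}^{j-1}\kappa^i$, unrolling (3) gives

$$u_j=c_jI\{t<H\}+\sum_{i=1}^j\kappa^{j-i}\ln W_i,\qquad \ln Y_j=\sum_{i=1}^j\alpha^{j-i}\ln W_i,\tag{5}$$

$$\begin{aligned}\ln p_j={}&\frac r{\tau_{j,t}}+c_j\big(\gamma I\{t+1<H\}-1\big)-\sum_{i=1}^j\kappa^{j-i}\ln W_i\\&+\gamma\sum_{i=1}^{j-1}\big(\kappa^{j-i}-\alpha^{j-i}\big)E_a\ln W_i'+\gamma\ln\bar Y_j.\end{aligned}\tag{6}$$

The *level-$j$ estimates* at $(t,x)$ use sample sizes $n_i=16^{j-i}n$ for $0\le i\le j$. All samples are fresh, and they are drawn one at a time.

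- **E1.** For $1\le i\le j$, $\hat W_i$ is the average of $n_i$ outputs of $\mathrm{Run}_i(t,x)$, clipped to $[\lambda,2]$. Substitution in (5) gives $\hat u_j$, $\hat Y_j$, and $\hat Y_{j-1}$.
- **E2.** $r$ is estimated by the average of $n_0$ rewards.
- **E3.** For $1\le i<j$, $E_a\ln W_i'$ is estimated by averaging $\ln\hat W_i$ over $n_i$ sampled successors.
- **E4.** $\bar Y_j$ is estimated from $n$ sampled successors. At each, first compute $\hat Y_{j-1}^{\alpha}$, and then multiply it by one output of $\mathrm{Run}_j$. The average, clipped to $[\lambda^2,4]$, is denoted $\tilde Y_j(a)$. For $j=0$, set $\hat Y_0=\tilde Y_0=1$.

Finally, $\hat p_j$ is obtained by substituting these estimates in (6), exponentiating, capping each entry at one, and normalizing the vector if its sum exceeds one. Fig. 1 completes the description.

> **Nested Automata Rollout Algorithm (NARA)**
>
> Return $\hat V=\tau_{k,0}\,\hat u_k(0,x_0)$, computed by E1 at level $k$.
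>
> **Procedure** $\mathrm{Run}_{j+1}$, $j\ge0$
>
> - **Input:** a stage $t$ and a copy $x$ of a state, which may be overwritten.
> - **Initialization:** $G\leftarrow1$.
> - **Loop** while $t<H$:
>   - With probability $\lambda$, go to **Exit**.
>   - Compute the level-$j$ estimates $\hat p_j(\cdot)$ and $\tilde Y_j(\cdot)$ at $(t,x)$.
>   - Choose $a$ with probability $\hat p_j(a)$. With the remaining probability, quit and return $0$.
>   - Replace $x$ by a successor sampled under $a$, and set $t\leftarrow t+1$.
>   - Compute $\hat Y_j$ at the new $(t,x)$, and set $G\leftarrow G\,\big(\hat Y_j/\tilde Y_j(a)\big)^{\alpha}$.
> - **Exit:** Return $G$.

Fig. 1. Description of NARA.

Roughly speaking, $W_{j+1}$ is the probability that the automaton does not quit. The scaled error $u_j-V_t^*/\tau_{j,t}$ is kept below $D$. Where it is close to $D$, survival has probability at most about $\lambda$, so adding $\ln W_{j+1}$ removes about $\ell$ units of error. One Bellman backup is worth $\lambda D\approx\ln|A|$ units. One level therefore does the work of about $\ell/\ln|A|$ stages.

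The ratio $Z_j$ is there to cancel the term $E_a\ln W_j'$ in (6). Estimating that term would cost a second stored state at every level.

## III. Analysis of NARA

We call level $j\ge1$ *accurate* if $W_j(H,\cdot)=1$, $\lambda\le W_j\le2$, and

$$\Big|W_j-\lambda-\gamma\sum_{a\in A}p_{j-1}E_a\big[Z_{j-1}^{\alpha}W_j'\big]\Big|\le\lambda^2\qquad\text{for all }t<H,\ x\in X.\tag{7}$$

If levels $1,\ldots,j$ are accurate, then (5) and Jensen's inequality give

$$\lambda^2\le Y_j\le4,\qquad \lambda^3\le Z_j\le\lambda^{-3},\qquad E_aZ_j=1,\qquad -3\ell\le E_a\ln Z_j\le0.\tag{8}$$

The key estimate bounds the survival probability by the slack $\Delta_j$ in the error bound. Define

$$\Delta_j=D-u_j+\frac{V_t^*}{\tau_{j,t}},\qquad F(y)=2\big(\lambda\ell\,(y+13\ell^2)\big)^{1-2\alpha}.$$

*Lemma 3.1:* Suppose that levels $1,\ldots,j+1$ are accurate, and that $\sum_ap_j\le1$ and $\Delta_j\ge0$ everywhere. Then $W_{j+1}\le F(\Delta_j)$ everywhere.

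*Theorem 3.1:* If levels $1,\ldots,j$ are accurate, then $\sum_ap_j\le1$ everywhere, and

$$0\le\tau_{j,t}u_j(t,x)-V_t^*(x)\le\tau_{j,t}D\qquad\text{for all }t,x.$$

The tolerance in (7) is the same at every level. Sampling errors therefore do not compound, and a single value of $n$ suffices.

*Lemma 3.2:* Every level of NARA is accurate, and $E[\mathrm{Run}_j(t,x)^2]\le2$ for all $j,t,x$.

*Theorem 3.2:* On every MDP, NARA satisfies

$$E\big|\hat V-V_0^*(x_0)\big|\le2D\ell\,\gamma^{-H}\kappa^{-k}.$$

It stores at most $k$ states besides $x_0$, and its expected number of calls is at most $(|A|/\lambda)^{24(k+1)}$. Its other variables fit in $O\big(k(H+|A|)(k+\ell+\ln|A|)\big)$ bits.

## IV. A Hard Example and the Main Result

Fix integers $h,k\ge1$ with $kh<H$, and let $q=|A|^h$. We first define a small MDP whose states are called *types*. A type consists of a stage $t\le kh$, a status (*on*, *off*, or *idle*), and a key in $A$. We add absorbing types with zero reward, at least one, so that the number of types is a power of two not exceeding $6|A|H$.

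From a stage $t<kh$, the reward is zero, the stage becomes $t+1$, and the new key is uniform and independent of everything else. The status changes as follows.

- *On* stays on if the action equals the current key. Otherwise it behaves like off.
- *Off* stays off, except that it becomes idle when $h$ divides $t+1$.
- *Idle* stays idle, except that it becomes on with probability $1/q$ when $h$ divides $t+1$.

At stage $kh$, the reward is one if the status is on and zero otherwise, and the process is absorbed.

An *on start* or *idle start* means a type with that status and a uniform key. At stage zero, an on start has optimal value $1$ and an idle start has optimal value $1-(1-1/q)^k$.

A planner's calls form a tree with one edge for each call. We say that a node has *order at least one* if it has a child. It has *order at least $j+1$* if it has two descendants of order at least $j$, neither an ancestor of the other. A leaf has order zero.

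*Lemma 4.1:* Fix $0\le j\le k$ and a finite tree with edges labeled by actions, whose root has order at most $j$. Generate types and rewards down the tree, starting at stage $(k-j)h$. The joint law of the rewards is the same for an on start and an idle start.

As the tree grows, a node is *pending* if it already exists and will receive a child in a later call.

*Lemma 4.2:* If a node has order at least $j$ in the final tree, then at some moment between calls at least $j$ nodes of its subtree are pending.

We consider two classes of planners. A *copying planner* only copies states and passes them to the simulator. It may use any amount of other memory and any finite number of calls. RASA, sparse sampling, and NARA are of this kind.

An *$(S,N)$-planner* works on $X=\{0,1\}^d$ with a fixed $x_0$, makes at most $N$ calls, and retains $S$ bits between calls. Its queries and output are arbitrary functions of its memory. Its next memory content is an arbitrary function of the memory and the simulator's reply. All these functions may also depend on the call number and on an unlimited random string.

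*Theorem 4.1:* Suppose that $kh<H$ and $(1-|A|^{-h})^k>2\epsilon$.

1) Every $\epsilon$-accurate copying planner must be able to store $k$ states besides $x_0$.
2) Every $\epsilon$-accurate $(S,N)$-planner satisfies
$$S\ge k\big(d-\log_2(3000|A|HN^3)\big).$$

For example, take $|A|=2$, $H=101$, $h=5$, and $k=20$. Since $(31/32)^{20}>1/2$, a copying planner that stores 19 states cannot reach accuracy $1/4$, however long it runs.

Theorems 3.2 and 4.1 together give the main result.

*Theorem 4.2:* Fix $A$. Let $0<\epsilon\le1/5$, and let $T$ and $k^*$ be as in (2). The following hold as $T\to\infty$.

1) There is an $\epsilon$-accurate copying planner that stores $(1+o(1))k^*$ states and $O(H^3)$ other bits, and makes $|A|^{O(H)}$ calls.
2) Every $\epsilon$-accurate copying planner stores at least $(1-o(1))k^*$ states.
3) If $d\ge H^3$, the least memory of an $\epsilon$-accurate planner on $\{0,1\}^d$ with $2^{o(d)}$ calls is
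$$(1+o(1))\,\frac{d\,H\ln|A|}{\ln\big(H/\ln(1/\epsilon)\big)}\quad\text{bits}.$$
For fixed $c\in(0,1)$, such accuracy with at most $(1-c)k^*d$ bits requires at least $|X|^{c/3-o(1)}$ calls.

## V. Concluding Remarks

The factor $k^*$ is caused by random transitions. A deterministic problem needs only one working state and a record of the current action sequence, since any visited state can be regenerated. For the same reason, our lower bound does not cover simulators that let the planner choose and replay $w$. It does cover algorithms that sample independently, as RASA does.

Neither bound is tied to value estimation. With one more stored state, NARA estimates the value of each initial action by averaging the reward plus $\tau_{k,1}\hat u_k$ over sampled successors. In the other direction, one can precede the example of Section IV with a choice between entering it and taking a sure reward halfway between its two values. The confidence $2/3$ can be raised by taking medians, which stores no further states.

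The lower bound is informative at modest horizons. The constants in NARA were chosen for ease of proof, and its depth falls below $H$ only for very long horizons. We make no claim about its practical performance, and we have not determined the smallest number of calls possible at the optimal depth.

## Appendix I
## Proofs of Lemma 3.1 and Theorem 3.1

*Proof of Lemma 3.1:* Write $\Delta,Z,p,\psi$ for the level-$j$ quantities and $W$ for $W_{j+1}$. Let $B=\alpha/\lambda$. The function $F$ is increasing and concave, $F(B)\ge2$, and

$$0\le\frac{d}{dy}\ln F(y)\le\frac1{12\ell^2}\qquad\text{for }y\ge-3\ell.\tag{9}$$

We use backward induction on $t$. At $t=H$, we have $\Delta=D\ge B$, so $W=1\le F(\Delta)$. Now fix $t<H$ and $x$, and assume $W'\le F(\Delta')$.

*Step 1: averaging over the successor.* For $z\ge\lambda^3$,

$$z-1-\ln z\le12\ell\,(\sqrt z-1)^2.$$

Indeed, if $\sqrt z\ge1/2$, then $\ln\sqrt z\ge(\sqrt z-1)-(\sqrt z-1)^2$, so the left side is at most $3(\sqrt z-1)^2$. Otherwise the left side is at most $3\ell$, while $(\sqrt z-1)^2>1/4$.

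Put $J=-E_a\ln Z\in[0,3\ell]$. Taking expectations and using $E_aZ=1$ gives $E_a\sqrt Z\le1-J/(24\ell)$. Since $F^{1/(1-2\alpha)}$ is affine, Hölder's inequality and (9) give

$$E_a[Z^\alpha W']\le\big(E_a\sqrt Z\big)^{2\alpha}F(E_a\Delta')\le e^{-J/(12\ell^2)}F(E_a\Delta')\le F(y_a),\tag{10}$$

where $y_a=E_a\Delta'-J\ge-3\ell$.

*Step 2: summing over the actions.* By (1), $V_t^*\ge r+E_a(V^*)'$ for every $a$. Dividing by $\tau_{j,t}=\tau_{j,t+1}/\gamma$ and using (4), we get

$$\Delta\ge\lambda D+\psi+\gamma E_a\Delta'=\alpha+\ln(|A|p)+\gamma y_a.$$

Let $y=(\Delta-\alpha)/\gamma\ge-1$ and $P=\sum_ap\le1$. Then

$$\gamma(y_a-y)\le-\ln(|A|p)\le\frac1{|A|p}-1,$$

so $\gamma\sum_ap\,(y_a-y)\le1-P$. Bounding $F$ by its tangent at $y$ and using (9),

$$\sum_ap\,F(y_a)\le F(y)\Big(P+\frac{1-P}{12\ell^2\gamma}\Big)\le F(y).\tag{11}$$

Finally, (7), (10), (11), and concavity yield

$$W\le\lambda+\lambda^2+\gamma F(y)\le\lambda F(B)+\gamma F(y)\le F(\lambda B+\gamma y)=F(\Delta).\qquad\blacksquare$$

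*Proof of Theorem 3.1:* We show by induction that $\sum_ap_j\le1$ and $\Delta_j\ge0$. For $j=0$, we have $Z_0=1$ and $\psi_0\le\alpha-\lambda D=-\ln|A|$. Also $\Delta_0\ge0$, because $V^*\ge0$.

Assume both properties for $j$, and let level $j+1$ be accurate. Write $W=W_{j+1}$ and $\mu_a=E_a[Z_j^\alpha W']$. By (8), $\psi_j=\ln p_j+\gamma E_a\ln Z_j\le0$. Hence (3) gives

$$\begin{aligned}\psi_{j+1}&=\kappa\psi_j+\gamma E_a\ln W'-\ln W+\gamma I\{t+1<H\}-1\\&\le\psi_j+\gamma E_a\ln W'-\ln W-\lambda .\end{aligned}$$

Since $Z_{j+1}=Z_j^\alpha W'/\mu_a$, it follows that

$$\ln p_{j+1}\le\ln p_j+\gamma(1-\alpha)E_a\ln Z_j+\gamma\ln\mu_a-\ln W-\lambda .$$

The second term on the right is nonpositive, and $\mu_a^\gamma\le\lambda+\gamma\mu_a$. By (7) and $W\ge\lambda$,

$$\sum_ap_{j+1}\le e^{-\lambda}\,\frac{\lambda+\gamma\sum_ap_j\mu_a}{W}\le e^{-\lambda}(1+\lambda)\le1.$$

Next,

$$\ln F(0)=\ln2-(1-2\alpha)(\ell-3\ln\ell-\ln13)\le-b-1.$$

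Lemma 3.1 and (9) therefore give $\ln W\le\Delta_j-b-1$. For $t<H$, (3) and $(\kappa-1)D=b$ imply

$$\Delta_{j+1}=\kappa\Delta_j-b-1-\ln W\ge(\kappa-1)\Delta_j\ge0.$$

At $t=H$, $\Delta_{j+1}=D$. This completes the induction.

The inequality $\Delta_j\ge0$ is the asserted upper bound. For the lower bound, $\psi_j\le0$ says that $U=\tau_{j,t}u_j$ satisfies $U\ge r+E_aU'$ for all $a$. Since $U(H,\cdot)=0$, backward induction in (1) gives $U\ge V^*$. $\blacksquare$

## Appendix II
## Proofs of Lemma 3.2 and Theorem 3.2

*Proof of Lemma 3.2:* Assume the claim for levels $1,\ldots,j$, where $j\ge0$. Then (8) holds, and $\sum_ap_j\le1$ by Theorem 3.1. Put $\eta=\lambda^{-1}\sqrt{2/n}$. We bound the mean absolute errors of the level-$j$ estimates, uniformly in their arguments.

For E1, the second-moment bound and the clipping give

$$E|\ln\hat W_i-\ln W_i|\le4^{-(j-i)}\eta.\tag{12}$$

By (5), the errors of $\hat u_j$, $\ln\hat Y_j$, and $\ln\hat Y_{j-1}$ are each at most $2\eta$.

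For E2, $1/\tau_{j,t}\le2^j$, so the error in $r/\tau_{j,t}$ is at most $\eta$.

For E3, the standard deviation of $\ln W_i'$ is at most $1/\lambda$. Together with (12), this bounds the error by $2\cdot4^{-(j-i)}\eta$.

For E4, the product of the exact $Y_{j-1}^\alpha$ and $\mathrm{Run}_j$ at a random successor has mean $\bar Y_j$ and second moment at most $8$. Its sample average has error at most $\eta$. On $[\lambda^2,4]$, the map $y\mapsto y^\alpha$ is 1-Lipschitz in $\ln y$. Given the successor, $\hat Y_{j-1}$ is independent of the run, whose mean is at most $2$. Using $\hat Y_{j-1}$ thus adds at most $4\eta$. After clipping, the error of $\ln\tilde Y_j$ is at most $5\eta/\lambda^2$.

Let $\zeta=6\eta/\lambda^2$. By these bounds, the estimate of (6) has error at most $5\eta+5\eta/\lambda^2\le\zeta$. The map $y\mapsto\min(e^y,1)$ is 1-Lipschitz. Normalization at most doubles the $\ell_1$ distance to a vector of sum at most one. Hence, with $\hat Z=\hat Y_j'/\tilde Y_j$,

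$$E\sum_a|\hat p_j-p_j|\le2|A|\zeta,\qquad E|\ln\hat Z-\ln Z_j|\le\zeta,$$

the latter for each fixed action and successor.

Both $\hat Z$ and $Z_j$ lie in $[\lambda^3,\lambda^{-3}]$, and $\lambda^{-6\alpha}=e^6$. So for $s=1,2$,

$$\big|\hat p_j\hat Z^{s\alpha}-p_jZ_j^{s\alpha}\big|\le e^6|\hat p_j-p_j|+e^6p_j\,|\ln\hat Z-\ln Z_j|.$$

For any function $g$ with $0\le g\le2$, we conclude that

$$\Big|E\sum_a\hat p_j\hat Z^{s\alpha}g'-\sum_ap_jE_a\big[Z_j^{s\alpha}g'\big]\Big|\le5e^6|A|\zeta\le\lambda^2.\tag{13}$$

The last step uses $n\ge|A|^2\lambda^{-11}$ and $1800e^{12}<e^{20}$.

Now let $g_s=E[\mathrm{Run}_{j+1}^s]$. By Fig. 1, $g_s(H,\cdot)=1$, and for $t<H$,

$$g_s=\lambda+\gamma E\sum_a\hat p_j\hat Z^{s\alpha}g_s'.$$

Thus $g_s\ge\lambda$. Since $E_aZ_j^{s\alpha}\le1$, backward induction with (13) gives $g_s\le\lambda+\gamma(2+\lambda^2)\le2$. Applying (13) with $s=1$ and $g=g_1=W_{j+1}$ gives (7) for level $j+1$. $\blacksquare$

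*Proof of Theorem 3.2:* By Theorem 3.1, Lemma 3.2, and (12), the mean error is at most $\tau_{k,0}(D+2\eta)\le2D\tau_{k,0}$.

*Stored states.* We claim that $\mathrm{Run}_j$ holds at most $j$ states, including its input copy. Suppose this is true up to level $j$. Then the level-$j$ estimates need at most $j$ states besides the one at which they are computed:

- E1 runs $\mathrm{Run}_i$ with $i\le j$.
- E2 discards each successor.
- E3 holds one successor while running $\mathrm{Run}_i$ with $i\le j-1$.
- E4 does the same to compute $\hat Y_{j-1}$. It then hands the successor to $\mathrm{Run}_j$, which overwrites it.

Therefore $\mathrm{Run}_{j+1}$ holds at most $j+1$ states, and NARA holds at most $k$ besides $x_0$.

*Calls.* Let $C_0=1$, and let $C_j\ge1$ bound the expected number of calls of $\mathrm{Run}_j$. Given the past, one pass through the loop of $\mathrm{Run}_{j+1}$ costs at most $10|A|\sum_{i=0}^jn_i^2C_i$ calls in expectation. The expected number of passes is at most $1/\lambda$. With $L=10|A|n^2/\lambda\ge256$, we may thus take

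$$C_{j+1}=L\sum_{i=0}^j256^{\,j-i}C_i.$$

By induction, $C_j\le(2L)^j$. The expected cost of NARA is at most $C_{k+1}$, and $2L\le(|A|/\lambda)^{24}$.

*Other memory.* Each level keeps $O(|A|)$ estimates and counters, the product $G$, and one running sum. Round the logarithms, the stored estimates, and the factors of $G$ to $\nu=O(k+\ell+\ln|A|)$ bits. For a sufficiently large implied constant, the added errors are absorbed by the slack in (13) and in the final error bound. The product $G$ and the running sum can then be kept exactly in $O(H\nu)$ bits. $\blacksquare$

## Appendix III
## Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1:* For $j=0$ the tree has no edges. Let $j\ge1$, and assume the lemma for $j-1$.

All rewards in the first $h$ levels are zero. Given the statuses of the nodes at depth $h$, their subtrees are independent, and each begins with an on start or an idle start. At most one of these nodes has order at least $j$, since otherwise the root would have order at least $j+1$. By induction, the rewards below each of the other nodes have a law that does not depend on its status.

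Consequently, only the marginal law of the exceptional node's status matters. From an on start, that node is on exactly when $h$ fixed actions match $h$ independent uniform keys, which has probability $1/q$. From an idle start, it is on with probability $1/q$ by definition. In both cases it is otherwise idle. $\blacksquare$

*Proof of Lemma 4.2:* A node of order at least one is pending just before it receives its first child.

Let $v$ have incomparable descendants $v_1,v_2$ of order at least $j$. By induction, their subtrees contain $j$ pending nodes at times $i_1$ and $i_2$, respectively, say with $i_1\le i_2$. Some node $z$ below $v_2$ is created after time $i_2$. On the path from $v$ to $z$, the last node that exists at time $i_1$ is pending at that time. It is not in the subtree of $v_1$. Thus $j+1$ nodes of the subtree of $v$ are pending at time $i_1$. $\blacksquare$

## Appendix IV
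## Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1:* The values of the two starts differ by more than $2\epsilon$. An $\epsilon$-accurate planner therefore identifies a start chosen by a fair coin with probability at least $2/3$.

For part 1), run the planner on the MDP of types. Every pending node other than the root must be stored. If at most $k-1$ states are stored, Lemma 4.2 shows that the root has order at most $k$. Fix the planner's random choices. A complete sequence of observed rewards then determines the tree, and its probability is that of those rewards on that fixed tree. By Lemma 4.1, this probability is the same for both starts, a contradiction.

For part 2), we may assume that the stated bound is positive and that exactly $N$ calls are made. Let $M$ be $2^d$ divided by the number of types. Then

$$M\ge\frac{2^d}{6|A|H}\ge100N^2.$$

Draw the initial type from the chosen start. Choose uniformly a map $\chi$ from $\{0,1\}^d$ to types that assigns $M$ strings to each type and gives $x_0$ the initial type. From state $x$, the MDP draws a reward and a next type as from $\chi(x)$, and moves to a uniform string of that type. The optimal values are unchanged.

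Fix the planner's random string so that its average success probability remains at least $2/3$. Let $P_{\rm on}$ and $P_{\rm idle}$ be the laws of the transcript of calls and replies. Their total variation distance is at least $1/3$.

A transcript defines a forest, beginning with one node named $x_0$. A call $(x,a)$ with reply $x'$ attaches a new node named $x'$ to the oldest node named $x$. If no such node exists, a root named $x$ is created first. Let $\mathcal E$ be the event that the initial node has order greater than $k$.

*Step 1: success requires $\mathcal E$.* Consider an ideal experiment in which types belong to nodes. Each new root has an independent uniform type. Each child gets its type by the transition rule and an independent uniform name. Let $\tilde P_{\rm on}$ and $\tilde P_{\rm idle}$ be the resulting transcript laws.

Couple the real and ideal experiments call by call. As long as they agree and all names are distinct, $\chi$ is uniform among the balanced maps consistent with the at most $2N$ existing nodes. The real type of a new root is then within total variation $2N/2^d$ of uniform. In either experiment, given its type, a child's name is new with probability at least $1-2N/M$, and is then uniform among the new names. The coupling thus fails with probability at most $4N^2/M\le0.04$.

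In the ideal experiment, the probability of a transcript consistent with the planner is $2^{-dN}$ times the probability of its rewards on its fixed forest. The trees of a fixed forest are independent, and only the initial one depends on the start. By Lemma 4.1, $\tilde P_{\rm on}$ and $\tilde P_{\rm idle}$ agree outside $\mathcal E$. Hence

$$\tfrac13\le0.08+\tilde P_{\rm on}(\mathcal E)\le0.12+P_{\rm on}(\mathcal E),$$

and $P_{\rm on}(\mathcal E)\ge1/5$.

*Step 2: $\mathcal E$ requires memory.* On $\mathcal E$, Lemma 4.2 gives a time $i<N$ at which $k$ nodes other than the initial one are pending in its tree. Thus $k$ of the first $i$ replies are queried after call $i$.

Fix $\chi$, a time $i$, a memory content $\sigma\in\{0,1\}^S$, and the simulator's random numbers for calls $i+1,\ldots,N$. These determine the set $\Gamma$ of at most $N$ states that the planner would query after call $i$ if its memory were $\sigma$.

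The random numbers of the first $i$ calls are independent of those just fixed. Given the earlier replies, each of the first $i$ replies therefore lies in $\Gamma$ with probability at most $N/M$. The probability that at least $k$ of them do so is at most $\binom Nk(N/M)^k$. Averaging, and taking a union bound over $i$ and $\sigma$, we obtain

$$\tfrac15\le P_{\rm on}(\mathcal E)\le N\,2^S\,(N^2/M)^k.$$

It follows that $S\ge k\log_2\big(M/(5N^3)\big)$, which implies part 2). $\blacksquare$

*Proof of Theorem 4.2:* For part 1), take

$$\lambda=\frac{(\ln T)^2}{T},\qquad k=\left\lceil\frac{\ln(12D\ell\gamma^{-H}/\epsilon)}{\ln\kappa}\right\rceil .$$

Theorem 3.2 gives mean error at most $\epsilon/6$. Abort the run if it exceeds six times the bound on its expected number of calls. Two applications of Markov's inequality show that the resulting planner is $\epsilon$-accurate.

As $T\to\infty$, we have $b\sim\ell\sim\ln T$ and $\ln\kappa\sim\lambda\ln T/\ln|A|$. Also, $\lambda H=(\ln T)^2\ln(1/\epsilon)$ dominates $\ln(12D\ell/\epsilon)$, so the numerator defining $k$ is asymptotic to $\lambda H$. Therefore $k\sim k^*$. The other bounds of Theorem 3.2 become $|A|^{O(H)}$ calls and $O(H^3)$ bits.

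For the lower bounds, take $h=\lceil\log_{|A|}(4T)\rceil$ and $k=\lfloor(H-1)/h\rfloor\sim k^*$. Then $q\ge4T$, and

$$(1-1/q)^k\ge e^{-2k/q}\ge e^{-H/(2T)}=\sqrt\epsilon>2\epsilon .$$

Theorem 4.1 applies and gives part 2). For $d\ge H^3$, it also gives

$$3\log_2N\ge d-S/k-o(d),$$

which yields both lower bounds in part 3). The planner of part 1) attains the stated memory, because $H^3=o(k^*d)$ and $|A|^{O(H)}=2^{o(d)}$. $\blacksquare$
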